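\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newenvironment{pf}[1][Proof]{\par\noindent{#1.}\quad}{\hfill$\square$\par\medskip}

\begin{document}

\title{Existence and Integrability of the Advanced Gradient\\ in Stochastic Control with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
The advanced gradient is the density which represents the memory derivative of the Hamiltonian in the adjoint equation of a control problem with memory. Agram and \O ksendal obtain it from the Riesz theorem in $L^2$. We ask when it exists, and how integrable it is, if the memory enters through a time-independent functional $F$ of the path segment, differentiable for the supremum norm and multiplied by an integrable weight.
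\begin{itemize}
\item Along continuous paths it exists for every $C^1$ functional. For $1<p<\infty$, it belongs to $L^p$ for all functionals with $1+\theta$ derivatives, all $\alpha$-H\"older paths and all weights in $L^p$ if and only if $\alpha\min(\theta,2)>1-1/p$. Along Brownian motion, $2+\varepsilon$ derivatives suffice for $p=2$, and two bounded continuous derivatives do not.
\item Along c\`adl\`ag paths it exists if $\nabla F$ is uniformly continuous on bounded sets. Along a Poisson process it may lie in no $L^p$, $p>1$, although all derivatives of $F$ are bounded, and it may fail to exist for a Lipschitz $C^\infty$ functional.
\item As an application, under these existence conditions and with bounded first derivatives, we solve the advanced adjoint equation of the state. No dominating delay measure is assumed.
\end{itemize}

\section{Introduction}

Consider a controlled equation with memory span $\delta>0$,
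\begin{equation}\label{state}
\left\{
\begin{array}{ll}
dX(t)&=b(t)dt+\sigma(t)dB(t)+\int_{\mathbb{R}_0}\gamma(t,\zeta)\widetilde N(dt,d\zeta);\quad t\in[0,T],\\
X(t)&=\xi(t);\quad t\in[-\delta,0],
\end{array}\right.
\end{equation}
driven by a Brownian motion $B$ and an independent compensated Poisson random measure $\widetilde N$ with L\'evy measure $\nu$. The coefficients depend on the segment $X_t=\{X(t-r)\}_{r\in[0,\delta]}$, and on the present and past values of the law of $X$ and of the control.

The maximum principles of Agram and \O ksendal \cite{AO} for such systems rest on a process $\nabla_{\bar x}H^t$, whose conditional expectation is part of the drift of the adjoint process. It is defined from the Hamiltonian $H$ by
\begin{equation}\label{riesz}
\int_0^T\nabla_{\bar x}H^t\,Y(t)dt=\int_0^T\langle\nabla_{\bar x}H(t),Y_t\rangle dt,
\end{equation}
see \cite[(4.6)]{AO}, on the ground that the right-hand side is bounded for the $L^2(0,T)$ norm of $Y$. However, $\nabla_{\bar x}H(t)$ is only known to be bounded for the supremum norm. This raises a question: \emph{does smoothness of the coefficients produce the missing bound, and how much smoothness is needed?}

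If the delay may depend on time, the answer is negative for a trivial reason. The linear functionals $\bar x\mapsto\bar x(t-s_0)$ all read the value $Y(s_0)$, which produces a Dirac mass in \eqref{riesz}. We therefore study time-independent memory functionals, whose gradient moves only because the path does.

Let $\cC$ be the space of continuous functions on $[0,\delta]$, and $\cD$ that of left-continuous functions with right limits, both with the supremum norm. In the \emph{continuous setting}, paths are continuous functions on $[-\delta,T]$ and functionals are defined on $\cC$. In the \emph{jump setting}, paths are c\`adl\`ag, and functionals are defined on $\cD$ and measurable for the $\sigma$-field generated by the evaluations. In both cases $x_t(r)=x(t-r)$, and derivatives are Fr\'echet derivatives.

\begin{definition}
Let $F$ be a differentiable functional, $x$ a path and $w\in L^1(0,T)$. Put $Ly(t)=\langle\nabla F(x_t),y_t\rangle$. The \emph{advanced gradient} $\Gamma=\Gamma[F,x,w]$, if it exists, is the unique element of $L^1(-\delta,T)$ such that
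\[
\int_0^Tw(t)Ly(t)dt=\int_{-\delta}^T\Gamma(s)y(s)ds\quad\text{for all paths }y.
\]
\end{definition}

Thus if the memory part of $H$ is $w(t)F(\bar x)$, then $\nabla_{\bar x}H^t=\Gamma[F,X,w](t)$ on $[0,T]$.

\begin{definition}
Let $\theta>0$ and $l=\lceil\theta\rceil$. We write $F\in\Lip(1+\theta)$ if $F$ is $l$ times differentiable and $\nabla^lF$ is H\"older of order $1+\theta-l\in(0,1]$ on bounded sets.
\end{definition}

These classes decrease as $\theta$ grows. Throughout, $1<p<\infty$ and $1/p+1/q=1$. Our answer consists of two theorems.

\begin{theorem}[Continuous paths]\label{A}
Let $0<\alpha\le1$ and $\theta>0$.
\begin{description}
\item[(i)] If $F$ is $C^1$ on $\cC$, then $\Gamma[F,x,w]$ exists for every continuous $x$ and every $w\in L^1$.
\item[(ii)] We have $\Gamma[F,x,w]\in L^p$ for all $F\in\Lip(1+\theta)$, all $\alpha$-H\"older $x$ and all $w\in L^p$ if and only if
\begin{equation}\label{cond}
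\alpha\min(\theta,2)>1/q.
\end{equation}
\item[(iii)] Extend $B$ by zero to negative times. If $\theta>2/q$ and $F\in\Lip(1+\theta)$, then almost surely $\Gamma[F,B,w]\in L^p$ for all $w\in L^p$. If $\theta\le2/q$, there are a deterministic $F\in\Lip(1+\theta)$ and a deterministic continuous $w$ such that $\Gamma[F,B,w]\notin L^p(0,T)$ almost surely. For $p=2$, this $F$ can be taken $C^2$ with bounded first and second derivatives.
\end{description}
\end{theorem}

\begin{theorem}[Paths with jumps]\label{B}
\mbox{}
\begin{description}
\item[(i)] If $\nabla F$ is uniformly continuous on bounded subsets of $\cD$, then $\Gamma[F,x,w]$ exists for every c\`adl\`ag $x$ and every $w\in L^1$.
\end{description}
Let $X$ be a Poisson process, extended by zero to negative times. There are a bounded deterministic $w$, deterministic $C^\infty$ functionals $F_1,F_2$ on $\cD$, and an event of positive probability, such that:
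\begin{description}
\item[(ii)] every derivative of $F_1$ is bounded, but on this event $\Gamma[F_1,X,w]$ lies in no $L^p(0,T)$, $p>1$;
\item[(iii)] $\nabla F_2$ is bounded, but on this event $\Gamma[F_2,X,w]$ does not exist.
\end{description}
\end{theorem}

For $p=2$, smoothness compensates for roughness of the path only when $\alpha>1/4$. At $\alpha=1/4$ a cubic polynomial already gives a counterexample.

\medskip
Earlier work handles the advanced term in one of the following ways.
\begin{itemize}
\item The memory is an integral against a fixed measure, and then $\Gamma$ is given by Fubini's theorem. This covers the discrete and distributed delays of \O ksendal et al \cite{OSZ}, the general measures of Guatteri and Masiero \cite{GM}, and the examples of \cite{AO}. The resulting backward equations are of the type studied by Peng and Yang \cite{PY}.
\item The memory is nonlinear, and hypotheses are placed on the measures which represent its derivative. The closest work is that of Liu, Song and Wang \cite{LSW}, whose backward equations are solved under an assumed $L^2$ estimate, their condition (B4). Cheng \cite{C} uses derivatives given by kernels with respect to a fixed measure. These papers allow infinite-dimensional states, which we do not consider.
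\item The adjoint is obtained by functional-analytic duality, as a backward equation of Volterra type. This is the approach of Hu and Peng \cite{HP} for Brownian systems.
\end{itemize}
We know of no earlier result which decides the bound in \eqref{riesz} from the smoothness of a general functional. Our positive results use Grothendieck's inequality and a theorem of H\'ajek \cite{H} on smooth functions on $c_0$. The counterexamples are functionals which read the time off the path, and so imitate the time-dependent delay above.

Section 2 collects the tools. Theorem \ref{A} is proved in Section 3 and Theorem \ref{B} in Section 4. In Section 5 we return to the control problem and solve the adjoint equation of the state, whose solvability is left aside in \cite{AO}.

\section{Generalities}

\begin{description}
\item[a)] We begin with the duals of the segment spaces.
\end{description}
The dual of $\cC$ is the space of finite signed measures on $[0,\delta]$. The jump map $\Delta z(r)=z(r)-z(r+)$ sends $\cD$ onto $c_0([0,\delta))$ and has kernel $\cC$. Hence each $R\in\cD^*$ has a unique representation
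\begin{equation}\label{dual}
\langle R,z\rangle=\int z\,d\mu+\sum_ra(r)\Delta z(r),\qquad\sum_r|a(r)|<\infty.
\end{equation}
Here $\|\mu\|\le\|R\|$, and the norm $\|R\|$ is equivalent to $\|\mu\|+\sum|a(r)|$.

\begin{lemma}\label{boch}
Let $G$ be a Bochner integrable function on $[0,T]$ with values in $\cC^*$ or in $\cD^*$. There is $\Gamma\in L^1(-\delta,T)$ with $\|\Gamma\|_1\le\int_0^T\|G(t)\|dt$ and $\int_0^T\langle G(t),y_t\rangle dt=\int\Gamma y\,ds$ for all paths $y$.
\end{lemma}

\begin{pf}
Let first $G=\mathbf 1_ER$. A path has countably many jumps, so for $z=y_t$ the sum in \eqref{dual} vanishes for all but countably many $t$. By Fubini's theorem, as in \cite[Lemma 4.3]{AO}, we may take $\Gamma(s)=\int\mathbf 1_E(s+r)\mu(dr)$, and $\|\Gamma\|_1\le|E|\,\|R\|$. The lemma follows for simple functions by linearity, and in general by density.
\end{pf}

\begin{description}
\item[b)] We shall use three known results. Below, $K$ is a compact Hausdorff space.
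\end{description}
\begin{itemize}
\item \emph{Grothendieck's inequality} (see \cite{P}). There is a universal constant $K_G$ such that every bounded bilinear form $A$ on $\cC\times\cC$ admits a probability measure $\lambda$ on $[0,\delta]$ with
\begin{equation}\label{GT}
|A(v,z)|\le K_G\|A\|\,\|v\|\,\|z\|_{L^2(\lambda)};\quad v,z\in\cC.
\end{equation}
\item \emph{Weak compactness of sets of measures} (see \cite[Chapter VII]{D} and \cite[IV.9]{DS}). If a bounded set $W\subset C(K)^*$ is not relatively weakly compact, there are $R_n\in W$ and $v_n\in C(K)$ with $\|v_n\|\le1$, $v_nv_m=0$ for $n\ne m$, and $\inf_n|\langle R_n,v_n\rangle|>0$. If $W$ is relatively weakly compact, its elements are absolutely continuous with respect to one finite measure.
\item \emph{H\'ajek's theorem} \cite{H}. If $f:c_0\to\mathbb R$ has a gradient which is uniformly continuous on bounded sets, then $\nabla f$ maps bounded sets to relatively compact subsets of $\ell_1$.
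\end{itemize}

\section{The advanced gradient along continuous paths}

If $x$ is continuous and $F$ is $C^1$, then $t\mapsto\nabla F(x_t)$ is norm continuous. So Theorem \ref{A}(i) follows from Lemma \ref{boch}. We turn to integrability.

\subsection{Sufficiency of the condition}

We first estimate the contribution of a frozen second derivative.

\begin{lemma}\label{bil}
Suppose that $\alpha>1/q-1/2$. Let $A$ be a bounded bilinear form on $\cC\times\cC$, let $x$ be $\alpha$-H\"older with constant $[x]$, and let $I=[s,s+h)\subset[0,T]$. Then for every continuous path $y$,
\[
\Big(\int_I|A(x_t-x_s,y_t)|^qdt\Big)^{1/q}\le C_{\alpha,q}\|A\|\,[x]\,h^\alpha\|y\|_q.
\]
\end{lemma}

\begin{pf}
Normalize $K_G\|A\|=1$ and take $\lambda$ from \eqref{GT}. Let $v:I\to\cC$ be a step function with values $v_1,\dots,v_m$ of norm at most $1$. Then $A(v_i,z)=\int k_iz\,d\lambda$ with $\|k_i\|_{L^2(\lambda)}\le1$.

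If $q\ge2$, then $|A(v(t),y_t)|^q\le\int|y(t-r)|^q\lambda(dr)$. If $q<2$, put $k=\max_i|k_i|$. H\"older's inequality, applied to the product of $|k_i|^{2/p}$ and $|k_i|^{1-2/p}|y_t|$, gives
\[
|A(v(t),y_t)|^q\le\int k(r)^{2-q}|y(t-r)|^q\lambda(dr),
\]
and $\int k^{2-q}d\lambda\le(\int k^2d\lambda)^{1-q/2}\le m^{1-q/2}$. Integrating in $t$, we get in both cases
\begin{equation}\label{step}
\Big(\int_I|A(v(t),y_t)|^qdt\Big)^{1/q}\le m^{(1/q-1/2)_+}\|y\|_q.
\end{equation}
Now divide $I$ into $2^j$ equal intervals, and let $v^{(j)}$ be the function $x_t-x_s$ frozen at their left endpoints. Then $v^{(0)}=0$ and $v^{(j)}(t)\to x_t-x_s$ uniformly. The difference $v^{(j)}-v^{(j-1)}$ takes at most $2^j$ values, of norm at most $[x](2^{-j}h)^\alpha$. Apply \eqref{step} to these differences and sum the geometric series.
\end{pf}

\begin{theorem}\label{suff}
Let $F\in\Lip(1+\theta)$, let $x$ be $\alpha$-H\"older, and assume \eqref{cond}. Then there is $C<\infty$ such that $\|Ly\|_q\le C\|y\|_q$ for all continuous paths $y$, and $\|\Gamma[F,x,w]\|_p\le C\|w\|_p$ for all $w\in L^p$.
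\end{theorem}

\begin{pf}
We may assume that $\theta\le2$. Lemma \ref{bil} applies, since $1/q-1/2\le1/(2q)<\alpha$. Divide $[0,T)$ into $2^n$ equal intervals. On the one with left endpoint $s$, put
\[
G_n(t)=\nabla F(x_s)+\nabla^2F(x_s)(x_t-x_s,\cdot).
\]
Here and below, the terms containing $\nabla^2F$ are omitted if $\theta\le1$. Then $G_n(t)\to\nabla F(x_t)$ uniformly.

Consider an interval $I$ of generation $n+1$ with left endpoint $s'$, whose parent has left endpoint $s$. On $I$ we have $G_{n+1}(t)-G_n(t)=R+A(x_t-x_{s'},\cdot)$, where
\[
R=\nabla F(x_{s'})-\nabla F(x_s)-\nabla^2F(x_s)(x_{s'}-x_s,\cdot),\qquad A=\nabla^2F(x_{s'})-\nabla^2F(x_s).
\]
All segments of $x$ lie in a fixed ball. Hence $\|R\|\le C2^{-n\alpha\theta}$ and $\|A\|\le C2^{-n\alpha(\theta-1)}$. By Minkowski's inequality, $t\mapsto\langle R,y_t\rangle$ has $L^q$ norm at most $\|R\|\,\|y\|_q$. Together with Lemma \ref{bil}, this shows that the $L^q(I)$ norm of $\langle G_{n+1}(t)-G_n(t),y_t\rangle$ is at most $C2^{-n\alpha\theta}\|y\|_q$. Adding the $q$-th powers over the $2^{n+1}$ intervals, we obtain
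\[
\Big(\int_0^T|\langle G_{n+1}(t)-G_n(t),y_t\rangle|^qdt\Big)^{1/q}\le C2^{-n(\alpha\theta-1/q)}\|y\|_q.
\]
This is summable by \eqref{cond}, and the term $G_0$ is bounded in the same way. The bound on $\Gamma$ follows by duality.
\end{pf}

\subsection{Locating the start of a path}

In all the counterexamples we assume that $\delta,T\ge7$. This is achieved by a linear change of time, which preserves the H\"older classes and the class of Poisson processes, and multiplies Brownian motion by a constant that can be absorbed in $F$.

Put $J=[4,5]$, $h_n=2^{-n}$ and $D_n=J\cap h_n\mathbb Z$ for $n\ge1$. Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1/2]$, $\psi=1$ on $[1,\infty)$, and $1-\psi(u)=e^{-1/(1-u)}$ for $u<1$ close to $1$. Then
\begin{equation}\label{psi}
|\psi'|+|\psi''|\le C_\eta(1-\psi)^{1-\eta};\quad0<\eta<1.
\end{equation}
If $Q$ is a quadratic form with $0\le Q(z)\le c\|z\|^2$, then $\|\nabla Q\|\le2\sqrt{cQ}$ and $\|\nabla^2Q\|\le2c$. Since $\psi$ is constant on $[1,\infty)$, it follows that
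\begin{equation}\label{cut}
\|\nabla^j[\psi(Q/\rho^2)]\|\le C_{j,c}\,\rho^{-j};\quad\rho>0,\ j\ge0.
\end{equation}
Given positive numbers $\rho_1,\rho_2,\dots$, define for $\tau\in D_n$ and $z\in\cD$
\[
\chi_{n,\tau}(z)=\prod_{k=1}^n\psi\Big(\frac1{h_k\rho_k^2}\int_{\tau-2h_k}^\tau z^2dr\Big)\Big[1-\psi\Big(\frac4{h_k\rho_k^2}\int_\tau^{\tau+4h_k}z^2dr\Big)\Big].
\]
This functional tests whether the path left zero about $\tau$ units of time ago.

\begin{lemma}\label{loc}
\mbox{}
\begin{description}
\item[(i)] $\chi_{n,\tau}$ depends only on $z|_{[3,7]}$, and $\|\nabla^j\chi_{n,\tau}\|\le C_j(\sum_{k\le n}\rho_k^{-1})^j$.
\item[(ii)] If $m\ge n$ and the closed supports of $\chi_{n,\tau}$ and $\chi_{m,\tau'}$ meet, then $|\tau-\tau'|<2h_n$. In particular, for fixed $n$ at most two of the $\chi_{n,\tau}$ are nonzero near any point.
\item[(iii)] Suppose that a path $x$ vanishes before time $S$, that $\int_S^{S+h_k}x^2ds\ge h_k\rho_k^2$ for $k\le n$, and that $t-S\in J$. Then $\chi_{n,\tau}(x_t)=1$ for some $\tau\in D_n$, and $\chi_{n,\tau'}(x_t)>0$ implies $|\tau'-(t-S)|\le2h_n$.
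\end{description}
\end{lemma}

\begin{pf}
Part (i) follows from \eqref{cut} and the Leibniz rule.

For (ii), let $z$ lie in both supports and call the two grid points $\tau_1\le\tau_2$. If $\tau_2-\tau_1\ge2h_n$, choose $k\le n$ with $2h_k\le\tau_2-\tau_1\le4h_k$. Then
\[
\tfrac12h_k\rho_k^2\le\int_{\tau_2-2h_k}^{\tau_2}z^2dr\le\int_{\tau_1}^{\tau_1+4h_k}z^2dr\le\tfrac14h_k\rho_k^2,
\]
which is impossible.

For (iii), let $\tau$ be the least point of $D_n$ with $\tau\ge t-S$. Then $x_t$ vanishes to the right of $\tau$, and $[\tau-2h_k,\tau]$ contains $[t-S-h_k,t-S]$ for $k\le n$. So all the factors equal $1$. The last assertion follows from (ii).
\end{pf}

\subsection{Necessity of the condition}

For $0<\theta<2$ and $l=\lceil\theta\rceil$, let $|F|_\theta$ be the sum of $|F(0)|$, the suprema of $\|\nabla^jF\|$ for $1\le j\le l$, and the H\"older seminorm of order $1+\theta-l$ of $\nabla^lF$, all taken over the whole of $\cC$. This norm is complete.

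\begin{theorem}\label{endp}
Let $0<\theta<2$, $0<\alpha\le1$ and $\alpha\theta=1/q$. Let $X(s)=(s_+)^\alpha$, or let $\alpha=1/2$ and $X=B$. There are a deterministic $F$, which is a limit of $C^\infty$ functionals in the norm $|\cdot|_\theta$, and a deterministic continuous $w$, such that $\Gamma[F,X,w]\notin L^p(3,4)$ almost surely.
\end{theorem}

\begin{pf}
We glue linear functionals over $N$ scales, in the manner of Whitney's extension theorem \cite{W}. Constants depend only on $\alpha$ and $\theta$.

\medskip\noindent\emph{Step 1: construction.}
Fix $N\ge4$ and a frequency $\Lambda>0$. Put
\[
\eta=\frac1{4p},\qquad\varepsilon=N^{-\eta},\qquad\rho_n=\varepsilon h_n^\alpha,\qquad\kappa_n=h_n^{1/q}\rho_n.
\]
Let $g(s)=(s-3)^{-1/p}$ on $(3,4)$ and $g=0$ elsewhere. For $\tau\in J$ define
\[
\mu_\tau(z)=\int_0^2g(\tau-r)\cos(\Lambda r)z(r)dr.
\]
Then $\|\mu_\tau\|\le q$ and $\|\mu_\tau-\mu_{\tau'}\|\le2q|\tau-\tau'|^{1/q}$, whatever the value of $\Lambda$. For $\tau\in D_n$ put
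\[
a_{n,\tau}=\chi_{n,\tau}\prod_{\tau'\in D_{n+1},\ |\tau'-\tau|\le2h_n}\Big[1-\psi\Big(\frac{(\mu_{\tau'}-\mu_\tau)^2}{\kappa_n^2}\Big)\Big],\qquad A_n=\sum_{\tau\in D_n}a_{n,\tau},
\]
and $\Phi_n=\prod_{k\le n}\psi(A_k)$, $\Phi_0=1$. The product over $\tau'$ has at most nine factors, and $\sum_{k\le n}\rho_k^{-1}\le C\rho_n^{-1}$. So by \eqref{cut} and Lemma \ref{loc}, the derivatives of order $j\le3$ of $a_{n,\tau}$, $A_n$ and $\Phi_n$ are bounded by $C\rho_n^{-j}$.

On $U_n=\{A_n>1/4\}$ put $P_n=\sum_\tau(a_{n,\tau}/A_n)\mu_\tau$. Put also $U_0=\cC$ and $P_0=\mu_4$. Define
\[
F_N=P_0+\sum_{n=1}^Nf_n,\qquad f_n=\Phi_n(P_n-P_{n-1}).
\]
The support of $\Phi_n$ lies in the open set $U_n\cap U_{n-1}$, so $f_n$, extended by zero, is $C^\infty$ on $\cC$.

\medskip\noindent\emph{Step 2: we show that $|F_N|_\theta\le CN^{1/(2p)}$.}
Let $z\in U_n$, $n\ge1$, and choose $\tau$ with $a_{n,\tau}(z)>0$. If $m\in\{n,n+1\}$ and $z\in U_m$, write
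\[
P_m-\mu_\tau=\sum_{\tau'\in D_m}\frac{a_{m,\tau'}}{A_m}(\mu_{\tau'}-\mu_\tau).
\]
By Lemma \ref{loc}(ii), only the points with $|\tau'-\tau|<2h_n$ contribute near $z$. For these, $\|\mu_{\tau'}-\mu_\tau\|\le C\kappa_n/\rho_n$, and $|(\mu_{\tau'}-\mu_\tau)(z)|\le\kappa_n$ because $a_{n,\tau}(z)>0$. Therefore $\|\nabla^j(P_m-\mu_\tau)(z)\|\le C\kappa_n\rho_n^{-j}$ for $0\le j\le3$. When $n=1$ the same holds for $P_0-\mu_\tau$, since $|4-\tau|\le2h_1$. Consequently
\begin{equation}\label{Pn}
\|\nabla^j(P_n-P_{n-1})\|\le C\kappa_n\rho_n^{-j}\ \text{ on }U_n\cap U_{n-1},\qquad\|\nabla^2P_n\|\le C\kappa_n\rho_n^{-2}\ \text{ on }U_n,
\end{equation}
and on the whole space
\[
\|\nabla^jf_n\|\le C\kappa_n\rho_n^{-j}=C\varepsilon^{1-j}h_n^{\alpha(1+\theta-j)};\quad0\le j\le3.
\]
In particular $\|\nabla F_N\|\le C$. Also $F_N(0)=0$.

If $\theta\ne1$, then $\beta=1+\theta-l$ lies in $(0,1)$. Hence $\|\nabla^lF_N\|\le C\varepsilon^{-1}$, and
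\[
\|\nabla^lF_N(z)-\nabla^lF_N(z')\|\le C\varepsilon^{-2}\sum_n\min\big(h_n^{\alpha\beta},\,h_n^{\alpha(\beta-1)}\|z-z'\|\big)\le C\varepsilon^{-2}\|z-z'\|^\beta.
\]
Since $\varepsilon^{-2}=N^{1/(2p)}$, this proves the claim.

If $\theta=1$, then $\kappa_n=\rho_n^2/\varepsilon$, and we must bound $\nabla^2F_N$. Summation by parts, with the convention $\Phi_{N+1}=0$, gives
\[
\sum_{n\le N}\Phi_n\nabla^2(P_n-P_{n-1})=\sum_{n\le N}(\Phi_n-\Phi_{n+1})\nabla^2P_n,
\]
where both sums run over the $n\geq1$ with $\Phi_n(z)>0$. The weights on the right are nonnegative with sum at most $1$. By \eqref{Pn} this expression has norm at most $C/\varepsilon$, and the remaining terms of $\nabla^2F_N$ are bounded by
\begin{equation}\label{rest}
\frac C\varepsilon\sum_{n\le N}\big(\rho_n\|\nabla\Phi_n\|+\rho_n^2\|\nabla^2\Phi_n\|\big).
\end{equation}
Put $e_k=\Phi_{k-1}(1-\psi(A_k))^{1-\eta}$. Group the terms of the Leibniz rule for $\Phi_n$ according to the first factor which is differentiated. By \eqref{psi},
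\[
\rho_n\|\nabla\Phi_n\|+\rho_n^2\|\nabla^2\Phi_n\|\le C\sum_{k\le n}e_k\,\rho_n/\rho_k.
\]
Now $e_k\le(\Phi_{k-1}-\Phi_k)^{1-\eta}$, so $\sum_{k\le N}e_k\le N^\eta$ by H\"older's inequality. Thus \eqref{rest} is at most $C\varepsilon^{-1}N^\eta=CN^{1/(2p)}$.

\medskip\noindent\emph{Step 3: a lower bound of order $N^{1/p}$.}
Let $E_N$ be the event that $\int_0^{h_k}X^2ds\ge h_k\rho_k^2$ for all $k\le N$. For $X(s)=(s_+)^\alpha$ it holds as soon as $\varepsilon^2\le1/3$. For Brownian motion, scaling and the Cameron--Martin formula give
\[
\mathbb P(E_N^c)\le N\,\mathbb P\Big(\int_0^1B^2ds<\varepsilon^2\Big)\le Ne\,\E\Big[e^{-\varepsilon^{-2}\int_0^1B^2ds}\Big]=\frac{Ne}{\sqrt{\cosh(\sqrt2N^\eta)}}\longrightarrow0.
\]

Fix a path in $E_N$. The set $\{X_t:t\in J\}$ is compact in $\cC$. By the Riemann--Lebesgue lemma, $\mu_\tau(X_t)\to0$ as $\Lambda\to\infty$, uniformly in $t\in J$ and $\tau\in D_{N+1}$. So for large $\Lambda$ we have $a_{n,\tau}=\chi_{n,\tau}$ near each of these $X_t$, for all $n\le N$.

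Let $y$ be supported in $[3,4]$ and let $t\in J$. Then $y_t$ is supported in $[0,2]$. By Lemma \ref{loc}(i) and (iii), at the points $X_t+uy_t$ with $|u|$ small, the $a_{n,\tau}$ do not depend on $u$, all $\Phi_n$ with $n\le N$ equal $1$, and $F_N=P_N$. Hence
\[
Ly(t)=\sum_{\tau\in D_N}\pi_\tau(t)\mu_\tau(y_t),\qquad\pi_\tau(t)=\frac{\chi_{N,\tau}(X_t)}{\sum_{\tau'}\chi_{N,\tau'}(X_t)}.
\]
Fix a continuous probability density $w_0$ supported in $J$, and put $w_N(t)=w_0(t)\cos(\Lambda t)$. For almost all $s\in(3,4)$ we obtain
\[
\Gamma[F_N,X,w_N](s)=\frac12\int_Jw_0(t)k(t,s)\big[\cos(\Lambda s)+\cos(\Lambda(2t-s))\big]dt,
\]
where $k(t,s)=\sum_\tau\pi_\tau(t)g(s+\tau-t)$ does not depend on $\Lambda$.

Only the points with $|\tau-t|\le2h_N$ contribute to $k$. Therefore $g(s)/2\le k(t,s)\le2g(s)$ for $s\in I_N=(3+4h_N,7/2)$. As $\Lambda\to\infty$, the contribution of the second cosine tends to $0$ boundedly on $I_N$, while $|\cos(\Lambda s)|^p$ converges weakly to its positive mean. Hence
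\[
\liminf_{\Lambda\to\infty}\int_{I_N}|\Gamma[F_N,X,w_N]|^pds\ge c\int_{I_N}\frac{ds}{s-3}=c(N-3)\log2.
\]
We can thus choose deterministic frequencies $\Lambda=\Lambda_N$ so that $\|\Gamma[F_N,X,w_N]\|_{L^p(3,4)}\ge c'N^{1/p}$ with probability tending to $1$.

\medskip\noindent\emph{Step 4: one functional and one weight.}
Write $\|\cdot\|_p$ for the norm of $L^p(3,4)$, possibly infinite. By Steps 2 and 3, a subsequence can be rescaled to give $C^\infty$ functionals $F^i$ and continuous weights $w^i$ such that $|F^i|_\theta\le2^{-i}$, $\|w^i\|_\infty\le2^{-i}$, and $\|\Gamma[F^i,X,w^i]\|_p\to\infty$ in probability.

Let $c_i,d_i$ be independent and uniform on $[0,1]$, and independent of $X$. Put $F=\sum c_iF^i$ and $w=\sum d_iw^i$. For measurable functions $f$ and $f'$, the set $\{c:\|cf+f'\|_p\le R\}$ has diameter at most $2R/\|f\|_p$. Since $\Gamma$ is bilinear in $(F,w)$, conditioning on everything except $c_i$ gives
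\[
\mathbb P(\|\Gamma[F,X,w^i]\|_p\le R)\le\E\big[1\wedge\big(2R/\|\Gamma[F^i,X,w^i]\|_p\big)\big]\longrightarrow0
\]
for every $R$. Conditioning on everything except $d_i$ then gives
\[
\mathbb P(\|\Gamma[F,X,w]\|_p\le R)\le\E\big[1\wedge\big(2R/\|\Gamma[F,X,w^i]\|_p\big)\big]\longrightarrow0.
\]
So $\|\Gamma[F,X,w]\|_p=\infty$ almost surely. By Fubini's theorem, almost every choice of the coefficients has the required property.
\end{pf}

The next example shows why derivatives beyond the third are of no help.

\begin{theorem}\label{cubic}
Let $\alpha=1/(2q)$. There are a continuous cubic form $F$ on $\cC$ and an $\alpha$-H\"older path $x$ such that $\Gamma[F,x,\mathbf 1_J]\notin L^p(3,5)$.
\end{theorem}

\begin{pf}
Put
\[
x(s)=\sum_{k\ge1}\frac{\cos(2\pi ks+k\log k)}{k^{1/2+\alpha}},\qquad f(s)=\sum_{k\ge1}\frac{\cos(2\pi ks)}{k^{1/2+\alpha}}.
\]
The first series is that of Hardy and Littlewood, and its sum is $\alpha$-H\"older \cite[Chapter V, \S4]{Z}. Since $0<\alpha<1/2$, we have $f\in L^2(0,1)$, and $f(s)\sim c|s|^{\alpha-1/2}$ as $s\to0$ with $c>0$ \cite[Chapter V, \S2]{Z}.

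Let $V$ be the isometry of $L^2(0,1)$ which fixes the constants and sends $\cos(\varphi-2\pi kr+k\log k)$ to $\cos(\varphi-2\pi kr)$ for all $\varphi$ and $k$. It acts as a rotation in each frequency. Define
\[
Uz=V[z(4+\cdot)],\qquad F(z)=\int_0^1(Uz)(r)^2z(r)dr.
\]
Then $|F(z)|\le\|z\|^3$ and $(Ux_t)(r)=f(t-r)$. If $y$ is supported in $[3,5]$ and $t\in J$, then $Uy_t=0$, so that $Ly(t)=\int_{t-1}^tf^2y\,ds$. Hence $\Gamma(s)=(1-|s-4|)f(s)^2$ on $(3,5)$. By periodicity this is asymptotic to $c^2|s-4|^{-1/p}$ as $s\to4$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{A}(ii) and (iii)]
Theorem \ref{suff} shows that \eqref{cond} is sufficient. Suppose that it fails. If $2\alpha\le1/q$, Theorem \ref{cubic} gives a counterexample for every $\theta$. Otherwise $\theta\le\theta':=1/(q\alpha)<2$, and we apply Theorem \ref{endp} with $\theta'$. This proves (ii).

Brownian paths are H\"older of every order below $1/2$, so the first part of (iii) follows from Theorem \ref{suff}. The second is Theorem \ref{endp} with $\theta'=2/q$. For $p=2$ we have $\theta'=1$, and convergence of $C^\infty$ functionals in $|\cdot|_1$ is uniform convergence of their first two derivatives. So the limit is $C^2$ with both derivatives bounded.
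\end{pf}

\begin{remark}
For $p=2$ the degree in Theorem \ref{cubic} is minimal. If $F$ is quadratic, \eqref{GT} shows directly that $L$ is bounded on $L^2$ along every continuous path.
\end{remark}

\section{The advanced gradient along paths with jumps}

\subsection{Existence}

A single jump of $x$ already produces uncountably many segments $x_t$ at a fixed positive distance from one another. Continuity of $\nabla F$ therefore does not give the Bochner measurability needed in Lemma \ref{boch}. Uniform continuity does.

\begin{lemma}\label{sep}
If $\nabla F$ is uniformly continuous on bounded subsets of $\cD$ and $x$ is c\`adl\`ag, then $W=\{\nabla F(x_t):0\le t\le T\}$ is bounded and norm separable in $\cD^*$.
\end{lemma}

\begin{pf}
A uniformly continuous map is bounded on a ball, so $W$ is bounded. The path $x$ is a uniform limit of step paths, and the corresponding gradients converge uniformly in $t$. We may therefore assume that $x$ is a step path. In particular it has finite variation.

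We claim that $W$ is then relatively weakly compact. Suppose not. As a closed unital algebra of bounded functions, $\cD$ is isometrically isomorphic to an algebra $C(K)$. By Section 2 there are times $t_n$ and functions $v_n\in\cD$ with $\|v_n\|\le1$, $v_nv_m=0$ for $n\ne m$, and
\[
|\langle\nabla F(x_{t_n}),v_n\rangle|\ge\varepsilon>0.
\]
Passing to a subsequence, we may assume that $(t_n)$ is monotone. Put $d_n=x_{t_{n+1}}-x_{t_n}$. For every $r$, the sum $\sum_n|d_n(r)|$ is at most the total variation of $x$, and $\sum_n|v_n(r)|\le1$. Hence
\[
\mathcal T(a,a')=\sum_na_nd_n+\sum_na'_nv_n
\]
is a bounded linear map from $c_0\times c_0\cong c_0$ to $\cD$.

The function $f=F(x_{t_1}+\mathcal T(\cdot))$ satisfies the hypothesis of H\'ajek's theorem. Let $s_n$ be the point with $a'=0$, $a_j=1$ for $j<n$ and $a_j=0$ for $j\geq n$. Then $\|s_n\|\le1$ and $x_{t_1}+\mathcal Ts_n=x_{t_n}$, so
\[
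\Big|\frac{\partial f}{\partial a'_n}(s_n)\Big|\ge\varepsilon\quad\text{for all }n.
\]
But the coordinates tend to zero uniformly on a relatively compact subset of $\ell_1$. This contradiction proves the claim.

Finally, regard the family $a$ in \eqref{dual} as an atomic measure. This embeds $\cD^*$ isomorphically in $\cC^*\times\cC^*$. Both projections of $W$ are relatively weakly compact, so they lie in $L^1(\lambda)$ for a finite Borel measure $\lambda$ on $[0,\delta]$. That space is separable.
\end{pf}

\begin{pf}[Proof of Theorem \ref{B}(i)]
For $v\in\cD$, the function $t\mapsto\langle\nabla F(x_t),v\rangle$ is a limit of measurable difference quotients. The space $\cD$ is norming for $\cD^*$. So by Lemma \ref{sep} and the Pettis measurability theorem, $t\mapsto\nabla F(x_t)$ is strongly measurable and bounded. Apply Lemma \ref{boch} to $w(t)\nabla F(x_t)$.
\end{pf}

\subsection{Two functionals of a Poisson process}

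\begin{pf}[Proof of Theorem \ref{B}(ii) and (iii)]
Let $S$ be the first jump time of $X$. We work on the event that $S<1/2$ and that there is no other jump in $[0,1]$. Take $w=2\cdot\mathbf 1_{[9/2,5]}$. Then $t-S\in J$ on the support of $w$.

(ii) Use Lemma \ref{loc} with $\rho_k=1$, and put
\[
F_1(z)=\sum_{n\ge1}e^{-\sqrt n}\sum_{\tau\in D_n}\chi_{n,\tau}(z)\arctan z(\tau-3).
\]
The $j$-th derivative of the $n$-th term is bounded by $C_jn^je^{-\sqrt n}$. So $F_1$ is $C^\infty$ with bounded derivatives.

Let $y\ge0$ be continuous and supported within distance $1/2$ of $S+3$. For $t$ in the support of $w$, the segment $y_t$ vanishes on $[3,7]$, and therefore
\[
Ly(t)=\sum_ne^{-\sqrt n}\sum_{\tau\in D_n}\chi_{n,\tau}(X_t)\frac{y(t-\tau+3)}{1+X(t-\tau+3)^2}.
\]
All terms are nonnegative. For $n\ge3$, choose $y$ with $0\le y\le1$, equal to $1$ within distance $2h_n$ of $S+3$ and to $0$ beyond distance $3h_n$. Lemma \ref{loc}(iii) gives
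\[
\int_0^Tw\,Ly\,dt\ge\frac{e^{-\sqrt n}}{1+X(5)^2},\qquad\text{while}\qquad\|y\|_q\le(6\cdot2^{-n})^{1/q}.
\]
The ratio is unbounded in $n$ for every $q<\infty$. Hence $\Gamma$ lies in no $L^p(0,T)$ with $p>1$.

(iii) We use Kuiper's construction of a smooth norm (see \cite{BF}). Let $\varphi$ be even, convex and $C^\infty$, with $\varphi=0$ on $[-1/2,1/2]$ and $\varphi(1)=1$. On $c_0(J)$ the sum $\sum_\tau\varphi(u_\tau)$ is locally finite. The gauge $|u|$ of the set $\{\sum_\tau\varphi(u_\tau)\le1\}$ satisfies $\|u\|_\infty\le|u|\le2\|u\|_\infty$, and it is $C^\infty$ away from $0$ by the implicit function theorem. With $e_\tau$ the unit vectors of $c_0(J)$, put
\[
F_2(z)=\sum_{\tau\in J}\Big[1-\psi\big(4\,\big|(\Delta z)|_J-e_\tau\big|\big)\Big]\arctan z(\tau-3).
\]
The summands are $C^\infty$ with uniformly bounded gradients, and their supports are at mutual distance at least $1/4$. So $F_2$ is $C^\infty$ with bounded gradient. It is measurable because the jumps of $z$ can be enumerated measurably.

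For $t$ in the support of $w$ and continuous $y$, the jumps of $X_t+uy_t$ in $J$ form the vector $e_{t-S}$. Thus $F_2(X_t+uy_t)=\arctan(X(S+3)+uy(S+3))$, and
\[
\int_0^Tw\,Ly\,dt=\frac{y(S+3)}{1+X(S+3)^2}.
\]
This is a point mass, so no density exists.
\end{pf}

\section{Applications}

\subsection{Solvability of the adjoint equation}

We return to \eqref{state}, with a running reward $\ell$ and a terminal reward $h$. Suppose that $b,\sigma,\gamma$ and $\ell$ depend on the state through finitely many time-independent functionals $F_1(X_t),\dots,F_d(X_t)$. The present state corresponds to the functional $z\mapsto z(0)$. Fix a control, and with it the adapted state $X$ and its laws. Let $b_i,\sigma_i,\gamma_i,\ell_i$ be the partial derivatives with respect to the $i$-th of these variables along the trajectory, and let $\vartheta$ be the terminal value of $\partial h/\partial x$. We assume the following.
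\begin{itemize}
\item The filtration is the augmented filtration of $B$ and $\widetilde N$.
\item The processes $b_i,\sigma_i,\gamma_i,\ell_i$ are predictable. Moreover $b_i$, $\sigma_i$ and $\int\gamma_i^2d\nu$ are bounded, and $\E[\vartheta^2+\int_0^T\ell_i^2dt]<\infty$.
\item Each $\nabla F_i$ is bounded. It is continuous on $\cC$ if $\nu=0$ and $X$ is continuous, and uniformly continuous on bounded subsets of $\cD$ otherwise.
\end{itemize}

Let $\mathbb H$ be the Hilbert space of predictable triples $v=(v^1,v^2,v^3)$ with $\|v\|_T<\infty$, where
\[
\|v\|_t^2=\E\int_0^t\Big(|v^1(s)|^2+|v^2(s)|^2+\int_{\mathbb R_0}|v^3(s,\zeta)|^2\nu(d\zeta)\Big)ds.
\]
Progressive processes are identified with their predictable versions. Let $Y^v$ be the process which vanishes on $[-\delta,0]$ and satisfies $dY^v=v^1dt+v^2dB+\int v^3\widetilde N(dt,d\zeta)$. Put
\[
L_iY(t)=\langle\nabla F_i(X_t),Y_t\rangle,\qquad\mathcal Kv=\sum_i(L_iY^v)\,(b_i,\sigma_i,\gamma_i).
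\]
The linearized state equation with forcing $f\in\mathbb H$ then reads $Z=Y^v$, $v=\mathcal Kv+f$.

For $\pi=(p^0,q^0,r^0)\in\mathbb H$ put
\[
w_i^\pi=\ell_i+b_ip^0+\sigma_iq^0+\int_{\mathbb R_0}\gamma_ir^0d\nu,\qquad\Gamma^\pi=\sum_i\Gamma[F_i,X,w_i^\pi].
\]
In the notation of \cite{AO}, $\Gamma^\pi(t)=\frac{\partial H}{\partial x}(t)+\nabla_{\bar x}H^t$. The adjoint equation of the state is
\begin{equation}\label{adj}
\left\{
\begin{array}{ll}
dp^0(t)&=-\E[\Gamma^\pi(t)|\mathcal F_t]dt+q^0(t)dB(t)+\int_{\mathbb R_0}r^0(t,\zeta)\widetilde N(dt,d\zeta);\quad t\in[0,T],\\
p^0(T)&=\vartheta.
\end{array}\right.
\end{equation}

\begin{theorem}\label{bsde}
Under the above assumptions, the following hold.
\begin{description}
\item[(i)] Equation \eqref{adj} has a unique solution $\pi\in\mathbb H$, and $\E[\sup_t|p^0(t)|^2+\|\Gamma^\pi\|_1^2]<\infty$.
\item[(ii)] If $Z$ solves the linearized equation with forcing $f$, then
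\[
\E\Big[\vartheta Z(T)+\int_0^T\sum_i\ell_iL_iZ\,dt\Big]=(\pi,f)_{\mathbb H}.
\]
\item[(iii)] Suppose also that $\nu=0$, that $X$ is almost surely H\"older of every order below $1/2$ on $[-\delta,T]$, and that $F_i\in\Lip(1+\theta)$ for some $\theta>1$. Then $\Gamma^\pi\in L^2$ almost surely.
\end{description}
\end{theorem}

\begin{pf}
We use duality, in the spirit of \cite{HP}. By Doob's inequality, $\|\mathcal Kv\|_t^2\le C\int_0^t\|v\|_s^2ds$. Hence $\|\mathcal K^n\|^2\le(CT)^n/n!$, so $I-\mathcal K$ and $I-\mathcal K^*$ are invertible.

Let $\pi\in\mathbb H$. By Theorems \ref{A}(i) and \ref{B}(i), $\Gamma^\pi$ exists pathwise. Its integrals against continuous functions are measurable, so it is a random element of the separable space $L^1$. Lemma \ref{boch} gives $\E\|\Gamma^\pi\|_1^2<\infty$.

Let $\bar\Gamma(t)=\E[\Gamma^\pi(t)|\mathcal F_t]$. For a square integrable random variable $U\ge0$, Doob's inequality gives
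\[
\E\Big[U\int_0^T|\bar\Gamma|dt\Big]\le\E\int_0^T\E[U|\mathcal F_t]\,|\Gamma^\pi(t)|dt\le2(\E U^2)^{1/2}(\E\|\Gamma^\pi\|_1^2)^{1/2}.
\]
Thus $\int_0^T|\bar\Gamma|dt$ is square integrable. By martingale representation, the backward equation with the given drift $-\bar\Gamma$ and terminal value $\vartheta$ has a unique solution $\Theta\pi\in\mathbb H$, whose first component has a square integrable supremum. The solutions of \eqref{adj} are the fixed points of $\Theta$.

The It\^o product rule and the definition of $\Gamma^\pi$ give, for $v\in\mathbb H$,
\begin{align*}
(\Theta\pi,v)_{\mathbb H}&=\E\Big[\vartheta Y^v(T)+\int_0^T\Gamma^\pi Y^vdt\Big]=\E\Big[\vartheta Y^v(T)+\int_0^T\sum_iw_i^\pi L_iY^vdt\Big]\\
&=(\pi_0,v)_{\mathbb H}+(\pi,\mathcal Kv)_{\mathbb H}.
\end{align*}
Here $\pi_0$ represents the bounded functional $v\mapsto\E[\vartheta Y^v(T)+\int_0^T\sum_i\ell_iL_iY^vdt]$. So $\Theta\pi=\pi_0+\mathcal K^*\pi$, and the unique fixed point is $(I-\mathcal K^*)^{-1}\pi_0$. This proves (i).

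If $v=\mathcal Kv+f$, then $(\pi_0,v)_{\mathbb H}=(\pi,(I-\mathcal K)v)_{\mathbb H}=(\pi,f)_{\mathbb H}$, which is (ii). For (iii), note that $w_i^\pi\in L^2(0,T)$ almost surely, and apply Theorem \ref{suff} pathwise with $p=2$ and $\alpha$ close to $1/2$.
\end{pf}

\begin{remark}
Theorem \ref{bsde} concerns the first adjoint equation of \cite{AO}. We do not treat the second, operator-valued one, which belongs to the law variable.
\end{remark}

\subsection{A running reward with memory}

Take $\xi=0$, the reward $\E\int_0^Tw(t)F(X_t)dt$, and one of the state equations
\[
dX(t)=u(t)dt+dB(t)\qquad\text{or}\qquad dX(t)=u(t)dt+d\Pi(t),
\]
where $\Pi$ is a Poisson process. At the control $u=0$ we have $X=B$ or $X=\Pi$, and $\nabla_{\bar x}H(t)=w(t)\nabla F(X_t)$. Choose $F$ and $w$ from Theorem \ref{A}(iii) with $p=2$, or from Theorem \ref{B}(ii) or (iii). All the data then have bounded continuous first derivatives.

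In the first two cases the process $\nabla_{\bar x}H^t$ exists and Theorem \ref{bsde}(i) solves the adjoint equation. Yet this process is not square integrable in time, almost surely in the first case and with positive probability in the second. In the third case it does not exist.

So the $L^2$ bound behind \eqref{riesz} does not follow from bounded differentiability. It does hold for linear memory functionals, such as those in the examples of \cite{AO}, and for Brownian systems under the hypotheses of Theorem \ref{bsde}(iii).

\end{document}
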